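\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\BD}{\boldsymbol{\mathcal{B}}_{\mathcal{D}}}
\newcommand{\cA}{\boldsymbol{\mathcal{A}}}
\newcommand{\cH}{\boldsymbol{\mathcal{H}}}
\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Short Proof of Eigenvalue Estimates for Preconditioned\\ Diffusion Problems with Separated High-Contrast Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper revisits the main theorem of Gorb, Kramarenko and Kuznetsov on a block-diagonal preconditioner for a planar diffusion problem with highly conducting polygonal inclusions. We assume a shape-regular mesh, gaps between inclusions at least comparable to their sizes, and a spectrally equivalent preconditioner for the Laplacian. The preconditioned saddle point matrix then has eigenvalue bounds that depend on the shapes of the inclusions, but not on their number, sizes or positions, nor on the contrast or the mesh size. We obtain the spectral gap from one identity, by splitting an eigenvector into two parts and testing with their difference. No Schur complement or auxiliary eigenproblem is needed. The finite element extension used in the splitting is constructed directly, without quasi-uniformity. One constant in the original statement is incorrect as printed. We correct it and show that our bound for the negative eigenvalue nearest to zero can be attained.
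\end{abstract}

\noindent{\bf Keywords}: high contrast, saddle point problem, robust preconditioning, eigenvalue estimates, finite element extension

\section{Introduction}

We consider the diffusion equation
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f \quad\mbox{in }\Omega,\qquad u=0\quad\mbox{on }\Gamma=\partial\Omega,
\end{equation}
in a polygon $\Omega\subset\mathbb{R}^2$ with polygonal inclusions $\D^1,\ldots,\D^m$. The coefficient equals $1+1/\varepsilon_s$ in $\D^s$, where $0<\varepsilon_s\leqslant1$, and equals $1$ elsewhere. Small values of $\varepsilon_s$ make the P1 stiffness matrix ill-conditioned.

Gorb, Kramarenko and Kuznetsov \cite{GKK} pass to an equivalent system with a saddle point matrix $\cA_\varepsilon$ and precondition it with a block-diagonal matrix $\cH$. Their main result, \cite[Theorem 1]{GKK}, places the spectrum of $(\cH\cA_\varepsilon)^2$ in a segment $[a^2,b^2]$, $a>0$, that depends neither on the contrast nor on the mesh size. It assumes a shape-regular quasi-uniform mesh, well separated inclusions, and a first block of $\cH$ that is spectrally equivalent to the inverse discrete Laplacian.

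Our goal is a simpler proof of this theorem. Given an eigenvector $z=(u,p)$, we choose a finite element function $v$ of controlled energy whose gradient in the inclusions is $\nabla p$, and write
\[
z=z_++z_-,\qquad z_+=(u+\tau v,\,0),\qquad z_-=(-\tau v,\,p).
\]
For a suitable $\tau>0$, the quadratic form of $\cA_\varepsilon$ is uniformly positive on $z_+$ and uniformly negative on $z_-$. When the eigenvalue equation is tested with $z_+-z_-$, the mixed terms cancel and the spectral gap follows. We also construct $v$. The only results that we quote are the Sobolev extension theorem and the Poincar\'e inequality.

Theorem \ref{T:main} below contains the theorem of \cite{GKK} and drops quasi-uniformity, with two necessary amendments to the original. First, the constant printed there as $\alpha_{\max}=\max\{\beta_2;1\}$ should be $\max\{\beta_2;1+C^2\}$, where $C$ is the extension constant, see Remark \ref{R:compare}. Second, the bounds depend on the shapes of the inclusions, contrary to the comment that follows the theorem in \cite{GKK}. Section \ref{S:examples} gives counterexamples to both unamended claims.

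The proof in \cite{GKK} has two stages. The first bounds a Schur complement, using spectral decompositions of Neumann matrices, their square roots, rank-one corrections, discrete harmonic extensions, and the finite element extension theorem \cite{W,TW}. A similar argument appears in \cite{GKuK}, and \cite[Remark 2]{GKK} reports another proof of this stage by Kuznetsov. The second stage solves two auxiliary eigenproblems for an ideal preconditioner, applies eigenvalue monotonicity, and then changes the preconditioner. General saddle point theory offers two shortcuts, each of which takes an extension estimate as input. One can bound the Schur complement through a right inverse, see \cite[Remark 4.5]{P}, and then apply the estimates of \cite{RW,SW}, which rest on block elimination. Our formula for $\tau$ is the one familiar from those estimates. Alternatively, one can prove a global inf-sup condition as in \cite[Theorem 2.14]{HKLP}, where absorbing the mixed terms by Young's inequality weakens the constants. The argument below needs neither elimination nor absorption, and the rank deficiency of the off-diagonal block requires no separate treatment.

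The devices that we combine are known. Changing the sign of one component is the usual way to treat quasi-definite matrices, see e.g. \cite[Proposition 2.1]{VV}. Test functions of the type $z_+-z_-=(u+2\tau v,-p)$ come from the T-coercivity method \cite{BCZ,BC}. Our extension uses the interpolant of Crouzeix and Raviart \cite{CR} followed by a choice of nodal values, see e.g. \cite{CH}. Making that choice so as to preserve given values is an idea of Scott and Zhang \cite{SZ}.

The rest of the paper has the following structure. Section \ref{S:form} gives the assumptions and the saddle point system, and Section \ref{S:methods} recalls the preconditioner. The whole proof is in Section \ref{S:eig}. Section \ref{S:examples} contains the examples, and Section \ref{S:concl} the conclusions.

\section{Problem Formulation}\label{S:form}

\subsection{Assumptions on the inclusions}

All polygons are bounded, connected Lipschitz domains. The inclusions have disjoint closures contained in $\Omega$. We write
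\[
\D=\bigcup_{s=1}^m\D^s,\qquad d_s=|\D^s|^{1/2},\qquad |v|_G^2=\int_G|\nabla v|^2\,dx .
\]
The separation condition \cite[(61)]{GKK} surrounds the inclusions by disjoint collars of width at least $cd_s$, with a constant $c>0$. We use it in the following form:
\begin{equation}\label{E:sep}
U_s=\{x\in\mathbb{R}^2:\ \dist(x,\D^s)<cd_s\}\ \mbox{ are pairwise disjoint subsets of }\Omega .
\end{equation}

We need two classical facts about a bounded connected Lipschitz domain $G$. There is a bounded extension operator $H^1(G)\to H^1(\mathbb{R}^2)$, see \cite[Chapter VI, Theorem 5]{S}, and the Poincar\'e inequality $\|p\|_{L^2(G)}\leqslant C_G|p|_G$ holds for all $p\in H^1(G)$ with zero mean. Hence there is a constant $L_s$ such that every $p_s\in H^1(\D^s)$ with zero mean has an extension $\tilde p_s\in H^1(\mathbb{R}^2)$ with
\begin{equation}\label{E:sobolev}
|\tilde p_s|_{\mathbb{R}^2}+d_s^{-1}\|\tilde p_s\|_{L^2(\mathbb{R}^2)}\leqslant L_s\,|p_s|_{\D^s}.
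\end{equation}
This inequality is invariant under rigid motions and dilations, so $L_s$ depends only on the shape of $\D^s$. We set $L=\max_sL_s$. For example, $L$ is an absolute constant when all inclusions are squares.

\subsection{Discretization and the saddle point problem}

Let $\Omega_h$ be a conforming triangulation of $\Omega$ in which each $\overline{\D^s}$ is a union of triangles. We assume that it is shape-regular, with all angles at least $\omega>0$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $W_h=V_h|_{\D}$. We identify these functions with their vectors of nodal values. For $u,v\in V_h$ and $p,q\in W_h$, define
\begin{align*}
(\bA u,v)&=\int_\Omega\nabla u\cdot\nabla v\,dx, &
(\bB u,q)&=\int_{\D}\nabla u\cdot\nabla q\,dx,\\
(\BD p,q)&=\int_{\D}\nabla p\cdot\nabla q\,dx, &
(\bQ p,q)&=\sum_{s=1}^m\frac1{|\D^s|}\int_{\D^s}p\,dx\int_{\D^s}q\,dx .
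\end{align*}
Let $\boldsymbol{\Sigma}_\varepsilon$ be the diagonal matrix with entry $\varepsilon_s$ at the nodes of $\overline{\D^s}$. The discretization of \eqref{E:pde} studied in \cite{GKK} is
\begin{equation}\label{E:system}
\cA_\varepsilon\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}\overline{\mathrm f}\\0\end{bmatrix},
\qquad
\cA_\varepsilon=\begin{bmatrix}\bA&\bB^T\\ \bB&-\boldsymbol{\Sigma}_\varepsilon\BD-\bQ\end{bmatrix},
\end{equation}
where $\overline{\mathrm f}$ is the load vector. The matrix $\cA_\varepsilon$ is symmetric. It also makes sense for infinite contrast, so from now on we allow $0\leqslant\varepsilon_s\leqslant1$.

\section{Preconditioned Iterative Methods}\label{S:methods}

The preconditioner of \cite{GKK} is
\[
\cH=\begin{bmatrix}\HA&0\\0&(\BD+\bQ)^{-1}\end{bmatrix},
\]
where $\HA$ is a symmetric positive definite matrix such that
\begin{equation}\label{E:beta}
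\beta_1\bA\leqslant\HA^{-1}\leqslant\beta_2\bA,\qquad 0<\beta_1\leqslant\beta_2 .
\end{equation}
The matrix $\BD+\bQ$ is positive definite, because a function with zero gradient and zero mean on each inclusion vanishes.

In \cite{GKK}, the matrix $\cH$ is used in the Lanczos method for \eqref{E:system} and in the conjugate gradient method for $\cA_\varepsilon\cH\cA_\varepsilon$. The convergence factors in \cite[(44), (48)]{GKK} are determined by the ratio $b/a$, where $[a^2,b^2]$ contains the spectrum of $(\cH\cA_\varepsilon)^2$. We now estimate $a$ and $b$.

\section{Eigenvalue estimates}\label{S:eig}

\subsection{Extension from the inclusions}\label{S:ext}

We show that, with a constant $K$ depending only on $\omega$, $c$ and $L$, for every $p\in W_h$ there is $v\in V_h$ such that
\begin{equation}\label{E:ext}
\nabla v=\nabla p\quad\mbox{in }\D,\qquad |v|_\Omega^2\leqslant K\,|p|_{\D}^2 .
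\end{equation}

Let $p_s$ be $p|_{\D^s}$ minus its mean, let $\tilde p_s$ be as in \eqref{E:sobolev}, and put
\[
w=\sum_{s=1}^m\chi_s\,\tilde p_s,\qquad \chi_s(x)=\max\Big\{0;\ 1-\frac{\dist(x,\D^s)}{cd_s}\Big\}.
\]
We have $0\leqslant\chi_s\leqslant1$, $|\nabla\chi_s|\leqslant1/(cd_s)$, and $\chi_s=0$ outside $U_s$. Therefore \eqref{E:sep} and \eqref{E:sobolev} give
\begin{equation}\label{E:w}
w\in H_0^1(\Omega),\qquad w=p_s\ \mbox{ in }\D^s,\qquad |w|_\Omega\leqslant L\max\{1;1/c\}\,|p|_{\D}.
\end{equation}

It remains to make $w$ piecewise linear without changing it in $\D$. The width of a triangle $T\in\Omega_h$ in any direction is comparable to $|T|^{1/2}$. Hence there is $\gamma=\gamma(\omega)$ such that, for every affine function $g$,
\begin{equation}\label{E:osc}
\gamma^{-1}|g|_T\leqslant\osc_Tg\leqslant\gamma\,|g|_T,\qquad \osc_Tg:=\max_Tg-\min_Tg .
\end{equation}
Let $w_T$ be the affine function that has the same means as $w$ on the three edges of $T$. By the divergence theorem, $\nabla w_T$ is the mean of $\nabla w$ over $T$, so $|w_T|_T\leqslant|w|_T$. Thus the closed interval $I_T=w_T(T)$ has length at most $\gamma|w|_T$. It contains the three edge means. In particular, $I_T$ meets $I_{T'}$ if $T$ and $T'$ share an edge, and $0\in I_T$ if $T$ has an edge on $\Gamma$.

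Define $v\in V_h$ by $v(x)=w_{T_x}(x)$ at each interior node $x$, where $T_x$ is a triangle with vertex $x$, chosen inside $\overline{\D}$ if $x\in\overline{\D}$. Since $w_T=w$ on every $T\subset\overline{\D}$, we have $v=w$ in $\D$. Moreover, at every node $x$, including those on $\Gamma$, the value $v(x)$ lies in $I_{T'}$ for some triangle $T'$ with vertex $x$.

Fix $T$, and let $\mathcal N(T)$ be the set of triangles that share a vertex with $T$, including $T$ itself. These triangles are connected through common edges. So the union of their intervals is an interval, and it contains the three nodal values of $v$ on $T$. By \eqref{E:osc},
\[
|v|_T\leqslant\gamma\osc_Tv\leqslant\gamma^2\sum_{T'\in\mathcal N(T)}|w|_{T'} .
\]
Each $\mathcal N(T)$ has at most $M=6\pi/\omega$ elements, and each triangle belongs to at most $M$ of these sets. Squaring and summing over $T$ gives $|v|_\Omega\leqslant\gamma^2M|w|_\Omega$. Together with \eqref{E:w}, this proves \eqref{E:ext} with
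\begin{equation}\label{E:K}
K=\big(\gamma^2ML\max\{1;1/c\}\big)^2 .
\end{equation}

\subsection{Eigenvalue estimates for the matrix $\cH\cA_\varepsilon$}\label{S:main}

Let $K$ be any constant for which \eqref{E:ext} holds, so that $K\geqslant1$. Consider an eigenpair
\begin{equation}\label{E:eig}
\cA_\varepsilon z=\mu\,\cH^{-1}z,\qquad z=(u,p)\neq0 .
\end{equation}
Both matrices are symmetric and $\cH^{-1}$ is positive definite, so $\mu$ is real and we may take $z$ real. Their quadratic forms are
\begin{align*}
E(z):=(\cA_\varepsilon z,z)&=|u|_\Omega^2+2\int_{\D}\nabla u\cdot\nabla p\,dx-\sum_{s=1}^m\varepsilon_s|p|_{\D^s}^2-(\bQ p,p),\\
\|z\|^2:=(\cH^{-1}z,z)&=(\HA^{-1}u,u)+|p|_{\D}^2+(\bQ p,p).
\end{align*}

\emph{The upper bound.} Let $\phi=(1+\sqrt5)/2$, so that $1+\phi^{-1}=\phi$. The modulus of the mixed term in $E(z)$ is at most $\phi^{-1}|u|_\Omega^2+\phi|p|_{\D}^2$, and also at most $\phi|u|_\Omega^2+\phi^{-1}|p|_{\D}^2$. Using the first bound for $E(z)$, the second for $-E(z)$, and $0\leqslant\varepsilon_s\leqslant1$, we get
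\begin{equation}\label{E:upper}
|\mu|\,\|z\|^2=|E(z)|\leqslant\phi\big[\,|u|_\Omega^2+|p|_{\D}^2+(\bQ p,p)\big]\leqslant\frac{\phi}{\min\{\beta_1;1\}}\,\|z\|^2 .
\end{equation}

\emph{The gap.} Define $\tau\in(0,1)$ by
\begin{equation}\label{E:tau}
\tau(1+\beta_2\tau)=1/K .
\end{equation}
Take $v$ from \eqref{E:ext} and split $z$ into $z_+=(u+\tau v,0)$ and $z_-=(-\tau v,p)$. By \eqref{E:beta},
\begin{equation}\label{E:plus}
E(z_+)=|u+\tau v|_\Omega^2\geqslant\beta_2^{-1}\|z_+\|^2 .
\end{equation}
Since $\nabla v=\nabla p$ in $\D$, the mixed term in $E(z_-)$ equals $-2\tau|p|_{\D}^2$. We drop the terms with $\varepsilon_s$ and use \eqref{E:beta}, and then \eqref{E:tau} and \eqref{E:ext}, to obtain
\begin{equation}\label{E:minus}
E(z_-)+\tau\|z_-\|^2\leqslant\tau^2(1+\beta_2\tau)|v|_\Omega^2-\tau|p|_{\D}^2-(1-\tau)(\bQ p,p)\leqslant0 .
\end{equation}
Now take the scalar product of \eqref{E:eig} with $z_+-z_-$. By symmetry,
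\begin{equation}\label{E:identity}
E(z_+)-E(z_-)=\mu\big(\|z_+\|^2-\|z_-\|^2\big).
\end{equation}
Inserting \eqref{E:plus} and \eqref{E:minus} yields
\[
(\beta_2^{-1}-\mu)\,\|z_+\|^2+(\tau+\mu)\,\|z_-\|^2\leqslant0 .
\]
As $z\neq0$, the two coefficients cannot both be positive. Hence $\mu\geqslant1/\beta_2$ or $\mu\leqslant-\tau$.

Finally, the left side of \eqref{E:tau} increases with $\tau>0$. At the point $1/(\phi\max\{\beta_2;K\})$ it is at most $\phi^{-1}(1+\phi^{-1})/K=1/K$, so this point is a lower bound for $\tau$. This completes the proof of the following theorem.

\begin{theorem}\label{T:main}
Let the mesh $\Omega_h$ resolve the inclusions and have all angles at least $\omega$. Assume \eqref{E:sep}, \eqref{E:beta}, and $0\leqslant\varepsilon_s\leqslant1$ for all $s$. Then \eqref{E:ext} holds with the constant \eqref{E:K}, which depends only on $\omega$, $c$ and the shape constant $L$. For this or any other $K$ satisfying \eqref{E:ext}, and for $\tau>0$ given by \eqref{E:tau}, the eigenvalues of $\cH\cA_\varepsilon$ lie in $[-b,-\tau]\cup[1/\beta_2,b]$ and those of $(\cH\cA_\varepsilon)^2$ lie in $[a^2,b^2]$, where
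\[
a=\min\Big\{\tau;\frac1{\beta_2}\Big\}\geqslant\frac1{\phi\max\{\beta_2;K\}},\qquad
b=\frac{\phi}{\min\{\beta_1;1\}},\qquad \phi=\frac{1+\sqrt5}2 .
\]
\end{theorem}

For fixed $\omega$, $c$, $L$, $\beta_1$ and $\beta_2$, the bounds given by \eqref{E:K} do not depend on the contrast, the mesh size, or the number, sizes and positions of the inclusions.

\begin{remark}\label{R:compare}
In \cite[Theorem 1]{GKK}, the lower constant equals $1/(\phi\,\alpha_{\max})$ and the upper constant is at least $\phi/\alpha_{\min}$, with the printed values
\[
\alpha_{\min}=\min\Big\{\beta_1;\frac1{1+C^2}\Big\},\qquad\alpha_{\max}=\max\{\beta_2;1\}.
\]
Here $C$ is the constant in the local extension inequality \cite[(62)]{GKK}. Applied to the zero-mean functions $p_s$, that inequality gives \eqref{E:ext} with $K=1+C^2$, so Theorem \ref{T:main} covers every admissible $C$.

The number $\alpha_{\max}$ is derived in \cite{GKK} from $\BD\leqslant(1+C^2)\bB\bA^{-1}\bB^T$, which actually gives $\alpha_{\max}=\max\{\beta_2;1+C^2\}$. With this correction, our segment $[a^2,b^2]$ is contained in the segment of \cite{GKK}. In particular, the printed formulas hold verbatim if $\beta_2\geqslant1+C^2$, which can always be arranged by enlarging $\beta_2$ in \eqref{E:beta}.
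\end{remark}

\section{Examples}\label{S:examples}

This section is not needed for Theorem \ref{T:main}. It shows that the two amendments cannot be avoided. Throughout, $\HA^{-1}=\beta\bA$ with $\beta_1=\beta_2=\beta$, and all $\varepsilon_s$ are zero. On a fixed mesh the eigenvalues depend continuously on $\varepsilon_s$, so the strict eigenvalue inequalities below persist for all sufficiently small $\varepsilon_s>0$.

\medskip
\emph{The endpoint $-\tau$ is attained.} Let $\theta$ be the smallest positive eigenvalue of the problem
\[
\int_{\D}\nabla u\cdot\nabla v\,dx=\theta\int_\Omega\nabla u\cdot\nabla v\,dx\qquad\forall v\in V_h,
\]
and let $u\in V_h$ be a corresponding eigenfunction. Then \eqref{E:ext} holds with $K=1/\theta$. Indeed, expand any extension in eigenfunctions and discard the component with eigenvalue zero, whose gradient vanishes in $\D$. For this $K$, equation \eqref{E:tau} reads $\theta=\tau+\beta\tau^2$. Let $p$ equal $u$ minus its mean on each inclusion. Then $\bB^Tp=\theta\bA u$, $\bB u=\BD p$ and $\bQ p=0$, so
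\[
\cA_0\begin{bmatrix}-\tau u\\p\end{bmatrix}
=\begin{bmatrix}(\theta-\tau)\bA u\\-\tau\BD p\end{bmatrix}
=-\tau\,\cH^{-1}\begin{bmatrix}-\tau u\\p\end{bmatrix}.
\]
Thus $-\tau$ is an eigenvalue of $\cH\cA_0$.

\medskip
\emph{The printed constant fails.} Apply \eqref{E:ext} to $p=x_1$. The function $v$ is not constant along some edge of $\partial\D$, so its gradient is nonzero on the adjacent triangle outside $\D$. Hence $|v|_\Omega>|p|_{\D}$, and $\theta<1$. For $\beta=1$ we get $\tau+\tau^2<1$, that is, $\tau<1/\phi$. The lower bound printed in \cite{GKK} equals $1/\phi$ in this case, so it fails at high enough contrast for every geometry and mesh.

\medskip
\emph{The shape matters.} Let $\Omega=(-4,4)^2$ carry the triangulated square mesh of step $h=1/k$, where $k\geqslant2$ is an integer. Take one inclusion with a narrow slot,
\[
\D=(-1,1)^2\setminus\big([0,h]\times[0,1]\big).
\]
The mesh is uniform and \eqref{E:sep} holds with $c=1$. Let $p=x_2$ on $[h,1]\times[0,1]$ and $p=0$ in the rest of $\D$. Then $p\in W_h$ and $|p|_{\D}^2\leqslant1$. Any $v\in V_h$ with $\nabla v=\nabla p$ in $\D$ satisfies $v(h,x_2)-v(0,x_2)=x_2$ for $0\leqslant x_2\leqslant1$. The Cauchy--Schwarz inequality across the slot gives
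\[
|v|_\Omega^2\geqslant\int_0^1\frac{x_2^2}{h}\,dx_2=\frac1{3h}.
\]
Hence $\theta\leqslant3h$, and $\cH\cA_0$ has an eigenvalue of modulus $\tau<3h$. No positive lower bound can therefore hold uniformly over all shapes.

\section{Conclusions}\label{S:concl}

For separated polygonal inclusions, a shape-regular mesh, and a Laplace preconditioner satisfying \eqref{E:beta}, the corrected main theorem of \cite{GKK} follows from the extension \eqref{E:ext}, the inequality \eqref{E:upper} and the identity \eqref{E:identity}. Quasi-uniformity is not required. The contrast enters the proof only through $0\leqslant\varepsilon_s\leqslant1$, and the geometry only through the constant $K$. The examples show that the dependence of the endpoint $-\tau$ on $K$ and $\beta_2$ cannot be improved.

\end{document}
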